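# Faithfulness in Infinite Chain Graphs: The Gaussian Lattice Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study translation-invariant chain graphs on $\mathbb Z^d$, $d\ge 2$, with the Lauritzen-Wermuth-Frydenberg Markov property. We prove that a stationary regular Gaussian distribution is faithful to such a graph if and only if the graph is its undirected concentration graph and the distribution is totally positive up to changes of sign. In particular, no such distribution is faithful to a graph with a directed edge. We also prove that a stationary Gaussian Markov field that is not totally positive up to sign is determined, up to scale and sign, by its conditional independences. The generic faithfulness of finite chain graphs thus gives way to a dichotomy: the independences of such a field reveal either its graph and no parameter magnitudes, or essentially the whole distribution.

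## 1. Introduction

We study translation-invariant chain graphs on $\mathbb Z^d$, $d\ge2$, with the Lauritzen-Wermuth-Frydenberg Markov property, and we determine which stationary regular Gaussian distributions are faithful to them. If the graph has a directed edge, none is. If the graph is undirected, a distribution that has it as concentration graph is faithful exactly when it becomes totally positive after the signs of some variables are changed (Theorem 4.2). The undirected criterion needs no stationarity, as long as the non-zero entries of the precision matrix stay away from zero (Theorem 4.1). When a stationary Markov field fails the criterion, it has so many additional independences that they identify its parameters (Theorem 5.1).

For finite graphs the situation is the opposite. Peña (2010) proved that almost all regular Gaussian distributions that factorize with respect to a finite chain graph are faithful to it, extending results of Spirtes et al. (1993) and Lněnička and Matúš (2007). Related genericity theorems are due to Meek (1995), Levitz et al. (2001), Amini et al. (2019) and Boeken et al. (2024). These proofs show that each unwanted independence is exceptional and then take a finite union.

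The stationary models of spatial statistics live on infinite graphs, for which Montague and Rajaratnam (2018) developed the global Markov property with arbitrary sets of nodes. There are then uncountably many conditioning sets, and the union argument is lost. González-Pérez (2025) studies faithfulness on infinite time series graphs, but for finite sets of nodes only. The closest negative result that we know is that of Uhler et al. (2013), who show that a large proportion of the parameters of a finite acyclic directed graph can be *nearly* unfaithful. Our violations are exact, and they occur at every parameter value with the wrong signs. On the positive side, total positivity is known to imply faithfulness on finite graphs (Slawski and Hein, 2015; Fallat et al., 2017). We prove that on lattices the converse holds.

The results have three main implications:

- The measure-theoretic justification of faithfulness survives for only one of the graphs considered, up to a change of basis: the undirected nearest-neighbor lattice. The space-time autoregression
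$$X_{t,s}=\alpha X_{t-1,s}+\beta X_{t-1,s-1}+\text{noise},\qquad \alpha\beta\ne0,\quad |\alpha|+|\beta|<1,\tag{1.1}$$
is never faithful to any chain graph. Neither is the Matérn field on $\mathbb Z^2$ with precision $(\kappa^2-\Delta)^2$ of Lindgren et al. (2011).
- The failure is visible with finite conditioning sets. By Lemma 2.2, faithfulness is equivalent to a very weak form of the strong faithfulness of Zhang and Spirtes (2003), which mentions finite sets only and allows a different bound for each connection in the graph.
- No other separation criterion can restore faithfulness for these fields, because their independences vary with the parameters. In (1.1), for instance, the independences determine $|\alpha|$ and $|\beta|$.

Section 2 fixes the terminology. Section 3 shows how the choice of conditioning set can be used to tune a conditional covariance to an exact value. Section 4 contains the characterization of faithfulness, and Section 5 determines when two distributions have the same independences. Section 6 concludes.

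## 2. Preliminaries

We begin with graphs, following Frydenberg (1990) and Lauritzen (1996), except that the set of nodes $V$ is countable. Edges are undirected, $u-v$, or directed, $u\to v$. A route is a finite sequence of successively adjacent nodes. It is descending if each of its edges is undirected or points forward. A chain graph (CG) is a graph in which no descending route with a directed edge ends where it began. An undirected graph (UG) has undirected edges only. The components of a CG are the classes of nodes joined by undirected routes. A parent of a component is a node with a directed edge into it. We write $An(I)$ for the set of nodes with a descending route, possibly of length zero, to $I$, and $G_I$ for the subgraph induced by $I$.

The moral graph $G^m$ is the UG that joins two nodes when they are adjacent in $G$ or are parents of the same component. For disjoint and possibly infinite sets $I,J,Z$, we write $I\perp_G J\mid Z$ if every path from $I$ to $J$ in $(G_{An(I\cup J\cup Z)})^m$ meets $Z$.

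A *lattice CG* is a CG on $\mathbb Z^d$, $d\ge2$, that is invariant under translations, has finite degree, and is connected when directions are ignored. A *lattice* is an undirected lattice CG. The *steps* of a translation-invariant UG are the neighbors of $0$.

We turn to distributions. Let $p$ be the law of a Gaussian family $(X_v)_{v\in V}$. Means play no role, and we take them to be zero. We write $I\perp_pJ\mid Z$ for the conditional independence of $X_I$ and $X_J$ given $X_Z$. The distribution is Markovian with respect to $G$ if every separation is an independence, and faithful to $G$ if the two relations coincide.

We call $p$ *regular* if its covariance matrix is a bounded operator on $\ell^2(V)$ with a bounded inverse $\Omega$, the precision matrix. Throughout, $M>1$ is such that the spectrum of $\Omega$ lies in $[1/M,M]$. If $p$ is stationary on $\mathbb Z^d$, regularity means that the spectral density is bounded away from $0$ and $\infty$. In that case $\Omega_{u,v}=\omega(v-u)$ for an even function $\omega\in\ell^2$.

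For $T\subseteq V$ and $u,v\notin T$, define the Schur complement
$$(\Omega/T)_{u,v}=\Omega_{u,v}-\Omega_{u,T}(\Omega_{T,T})^{-1}\Omega_{T,v}.$$
We use three properties. The first two follow from block inversion, as in finite dimension.

- **P1.** $\Omega/T$ is the precision matrix of $X_{V\setminus T}$, so its spectrum lies in $[1/M,M]$. Schur complements can be taken in stages. In particular,
$$(\Omega/(T\cup v))_{x,y}=(\Omega/T)_{x,y}-\frac{(\Omega/T)_{x,v}(\Omega/T)_{v,y}}{(\Omega/T)_{v,v}}.\tag{2.1}$$
- **P2.** The covariance of $X_D$ given $X_{V\setminus D}$ is $(\Omega_{D,D})^{-1}$. Hence $i\perp_pj\mid V\setminus(T\cup\{i,j\})$ iff $(\Omega/T)_{i,j}=0$. Moreover, $I\perp_pJ\mid Z$ iff $i\perp_pj\mid Z$ for all $i\in I$ and $j\in J$.
- **P3.** The entries of $\Omega/T$ are continuous in $T$ for the product topology on $2^V$. Indeed, let $\Pi_T$ be the coordinate projection. The operators $\Pi_T\Omega\Pi_T+1-\Pi_T$ are strongly continuous in $T$ and have uniformly bounded inverses, so their inverses are strongly continuous.

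The *concentration graph* $H$ of $p$ joins $u\neq v$ when $\Omega_{u,v}\ne0$. If $p$ is faithful to a CG $G$, then $H=G^m$, by P2 with $T=\emptyset$. We call $p$ *uniform* if it is regular and $|\Omega_{u,v}|\ge\delta$ on all edges of $H$, for some $0<\delta<1$.

The *sign* of an edge of $H$ is that of $-\Omega_{u,v}$. The sign of a route is the product of the signs of its edges. We call $p$ *balanced* if every cycle is positive. By Harary (1953), this means that there are $\eta_v\in\{\pm1\}$ with $\eta_u\eta_v\Omega_{u,v}\le0$ for all $u\ne v$. This is the Gaussian condition for $(\eta_vX_v)$ to be multivariate totally positive of order two (Karlin and Rinott, 1983). A translation-invariant assignment of signs to a lattice has only positive cycles iff the sign of each step $s$ is $\chi(s)$ for a *character* $\chi$, that is, a homomorphism $\mathbb Z^d\to\{\pm1\}$. To see this, take $\chi(v)=\eta_v\eta_0$.

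The next lemma is the known easy direction of our theorems, with its usual proof.

**Lemma 2.1.** *A balanced regular distribution is faithful to its concentration graph $H$.*

*Proof.* After changing signs, $\Omega_{D,D}=M(1-Q)$, where $Q$ has non-negative entries and norm less than one. Thus $(\Omega_{D,D})^{-1}=M^{-1}\sum_nQ^n$. Its $(i,j)$ entry is non-zero iff $H_D$ has a path from $i$ to $j$. ∎

**Lemma 2.2.** *Let $p$ be regular and Markovian with respect to a CG $G$. Then $p$ is faithful to $G$ iff the following holds. Whenever $F$ is finite and $i\not\perp_{G_F}j\mid Z_0$, the partial correlations of $X_i$ and $X_j$ given $X_Z$ are bounded away from zero over the finite sets $Z$ with $Z\cap F=Z_0$.*

*Proof.* A connecting path, its moral edges and the ancestry of its nodes are witnessed by finitely many nodes. So $i\not\perp_Gj\mid Z$ iff $i\not\perp_{G_F}j\mid Z\cap F$ for some finite $F$. The family of all $Z$ with $Z\cap F=Z_0$ is compact, and its finite members are dense in it. The partial correlation is continuous on it by P2 and P3. So it has no zero in the family iff it is bounded away from zero on the finite members. ∎

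## 3. Tuning of conditional covariances

In this section $p$ is any regular distribution, and adjacency refers to its concentration graph $H$. We condition on everything except a long negative cycle and some sets attached to it. The two arcs between two nodes of the cycle then contribute with opposite signs. We show that the attached sets can be chosen so that the contributions cancel exactly.

For $u\notin T$, the *load* of $T$ at $u$ is $\tau_u(T)=\Omega_{u,u}-(\Omega/T)_{u,u}\in[0,M]$. By (2.1),
$$\tau_u(T\cup v)-\tau_u(T)=\frac{(\Omega/T)_{u,v}^2}{(\Omega/T)_{v,v}},\tag{3.1}$$
so the load increases with $T$.

Let $P$ be a finite set of nodes. Sets $U_1,\dots,U_k$ *hang* from $P$ at distinct nodes $u_1,\dots,u_k\in P$ if

- $P,U_1,\dots,U_k$ are disjoint,
- no edge joins two different sets $U_m$, and
- no node of $P$ other than $u_m$ has a neighbor in $U_m$.

For $x$ in the box $\mathcal B=\prod_m[0,\tau_{u_m}(U_m)]$, let $\Omega_P(x)$ be $\Omega_{P,P}$ with $x_m$ subtracted from the diagonal entry of $u_m$. If $x_m=\tau_{u_m}(T_m)$ with $T_m\subseteq U_m$, then $\Omega_P(x)=(\Omega/\bigcup_mT_m)_{P,P}$. Every $\Omega_P(x)$ lies between two such matrices, so its spectrum is in $[1/M,M]$.

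If $P$ is an induced path with $n$ edges and ends $a,b$, its *weight* is
$$\gamma_P(x)=(\Omega_P(x)^{-1})_{a,b}=\frac{\prod_{u-v\text{ in }P}(-\Omega_{u,v})}{\det\Omega_P(x)}.\tag{3.2}$$
This is Cramer's rule, and a case of the path decomposition of Jones and West (2005). The weight has the sign of $P$, and
$$\partial_m\log|\gamma_P(x)|=(\Omega_P(x)^{-1})_{u_m,u_m}\in[1/M,M],\qquad |\gamma_P(x)|\le M(1-M^{-2})^n.\tag{3.3}$$
For the last bound, expand the inverse as in Lemma 2.1 and note that the first $n$ terms have zero $(a,b)$ entry.

Let $0<c<1$. A set $U\not\ni u$ is a *$c$-dial* at $u$, with *base* $T^0\subseteq U$, if there is a function $g:2^U\to[0,\infty)$ with $g(T^0)\ge c$ and the following property. Whenever $0<t\le g(T)$, there is a set $T'$ with $T\subseteq T'\subseteq U$ and
$$ct\le\tau_u(T')-\tau_u(T)\le t,\qquad g(T')\ge ct.\tag{3.4}$$
Thus the load can be increased by roughly any small amount, and it can be increased again afterwards on a finer scale.

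The loads of one dial may form a Cantor set, but enough dials together fill an interval. The idea goes back to the greedy argument of Kakeya (1914) for subsums of series, and to results on sums of Cantor sets such as Astels (2000).

**Lemma 3.1.** *Let $U_1,\dots,U_k$ be $c$-dials at $u_1,\dots,u_k$, let $x^0$ be the vector of loads of their bases, and let $F$ be continuously differentiable on $\mathcal B$. Let $K\ge1$ and $\varepsilon,\lambda_1,\dots,\lambda_k>0$ be such that*

1. *$(1-c/K)^k\le c$, and $\varepsilon\le cK\lambda_m$ for all $m$, and*
2. *$\lambda_m\le\partial_mF(x)\le K\lambda_m$ for all $m$, at every $x\in\mathcal B$ with $0\le x_l-x_l^0\le\varepsilon/\lambda_l$ for all $l$.*

*Then every number in $[F(x^0),F(x^0)+\varepsilon]$ equals $F(\tau_{u_1}(T_1),\dots,\tau_{u_k}(T_k))$ for some $T_m\subseteq U_m$.*

*Proof.* Start from the bases and visit the dials cyclically. Let $x$ be the current vector of loads, and let $r$ be the target value minus $F(x)$. Stop if $r=0$. Otherwise apply (3.4) to the current dial $m$ with $t=r/(K\lambda_m)$.

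We maintain the inequality $r+\sum_l\lambda_l(x_l-x_l^0)\le\varepsilon$. It ensures that the move stays in the region of assumption 2. Hence $F$ grows by at least $\lambda_m$ times the increase of $x_m$, which preserves the inequality. Also, $F$ grows by an amount in $[cr/K,r]$, so the new value of $r$ lies in $[0,(1-c/K)r]$.

Every move is allowed. At the first visit to a dial, $t\le\varepsilon/(K\lambda_m)\le c$. Between consecutive visits, $r$ is multiplied by at most $(1-c/K)^k\le c$, so (3.4) permits the next move. The sets increase to limits and $r\to0$. The claim follows from P3. ∎

**Lemma 3.2.** *Let $k$ $c$-dials hang from an induced path $P$.*

*(a) Given $\varepsilon>0$, let $k$ be large enough in terms of $M$, $c$ and $\varepsilon$. Then subsets of the dials can be chosen so that $\log|\gamma_P|$ exceeds its value at the bases by any prescribed amount in $[0,\varepsilon]$. This remains true if one further, fixed set hangs from $P$.*

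*(b) Let $o$ be an end of $P$ that carries no dial, and let $(1-c/2)^k\le c$. Then the loads at $o$ of the sets $(P\setminus o)\cup T_1\cup\dots\cup T_k$, $T_m\subseteq U_m$, cover an interval of positive length.*

*Proof.* For (a), use (3.3) and Lemma 3.1 with $\lambda_m=1/M$ and $K=\max(M^2,\varepsilon M/c)$.

For (b), let $v$ be the neighbor of $o$ in $P$. The load is $F(x)=\Omega_{o,v}^2(\Omega_{P\setminus o}(x)^{-1})_{v,v}$, and
$$\partial_mF(x)=\Omega_{o,v}^2\big((\Omega_{P\setminus o}(x)^{-1})_{v,u_m}\big)^2.$$
This is positive, because the relevant cofactor is, up to sign, a product of edge entries and a principal minor. Apply Lemma 3.1 with $K=2$, $\lambda_m=\frac23\partial_mF(x^0)$ and $\varepsilon$ small. ∎

A set $U$ is a *comb* at $u$ with spacing $N$ if $H_{U\cup u}$ consists of an infinite path $u=w_0,w_1,w_2,\dots$ and of nodes $z_1,z_2,\dots$, where $z_n$ is adjacent only to $w_{nN}$.

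**Lemma 3.3.** *If $p$ is uniform, every comb with spacing $N$ is a $c$-dial, where $c$ depends only on $M$, $\delta$ and $N$.*

*Proof.* The base is $T^0=\{w_1,w_2,\dots\}$. Let $T$ consist of $T^0$ and finitely many $z_n$. Let $n(T)$ be one more than the largest index used, with $n(T^0)=1$. For $n\ge n(T)$ put $b_n(T)=\tau_u(T\cup z_n)-\tau_u(T)$.

Let $y_T=(\Omega_{T,T})^{-1}\Omega_{T,u}\in\ell^2(T)$. Then $(\Omega/T)_{u,z_n}=-\Omega_{z_n,w_{nN}}\,y_T(w_{nN})$, and (3.1) gives
$$\frac{\delta^2}{M}\,y_T(w_{nN})^2\le b_n(T)\le M^3y_T(w_{nN})^2.$$
In particular, $b_n(T)\to0$.

Let $T_l$ be the part of $T\setminus w_l$ that is connected to $w_{l+1}$. Solving the equations for $y_T$ on $T_l$ gives
$$y_T(w_{l+1})=-\big((\Omega_{T_l,T_l})^{-1}\big)_{w_{l+1},w_{l+1}}\Omega_{w_{l+1},w_l}\,y_T(w_l),$$
where $y_T(w_0)$ stands for $-1$. So $|y_T(w_{l+1})|\ge(\delta/M)|y_T(w_l)|$.

Now let $T'=T\cup z_n$. Block elimination gives $y_{T'}(z_n)=(\Omega/T)_{z_n,u}/(\Omega/T)_{z_n,z_n}$, so $y_{T'}(z_n)^2\ge b_n(T)/M$. The equation for $y_{T'}$ at $z_n$ gives $|y_{T'}(w_{nN})|\ge|y_{T'}(z_n)|/M^2$. With $\kappa=\delta^2(\delta/M)^{2N}M^{-6}$, these estimates yield
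$$b_1(T^0)\ge\kappa,\qquad b_{n+1}(T)\ge\kappa b_n(T),\qquad b_{n+1}(T\cup z_n)\ge\kappa b_n(T).$$

Put $g(T)=b_{n(T)}(T)$ for the sets considered, and $g=0$ otherwise. Given $0<t\le g(T)$, take the first $n\ge n(T)$ with $b_n(T)\le t$. Then $b_n(T)\ge\kappa t$ and $g(T\cup z_n)\ge\kappa^2t$. So $c=\kappa^2$ works. ∎

**Lemma 3.4.** *Given $M,\delta,c$ there is a number $k$, and given also $l$ there is a number $n_0$, with the following property. Let $p$ be uniform, and let $C$ be an induced cycle with at least $n_0$ nodes. Let $U_0,\dots,U_k$ hang from $C$ at nodes $u_0,\dots,u_k$ that lie among $l$ consecutive nodes. Let $U_1,\dots,U_k$ be $c$-dials, and let $U_0$ be arbitrary, possibly empty. Then $C$ is negative iff*
$$i\perp_pj\mid V\setminus(C\cup U_0\cup T_1\cup\dots\cup T_k)\tag{3.5}$$
*for some $T_m\subseteq U_m$ and some non-adjacent $i,j\in C\setminus\{u_0,\dots,u_k\}$.*

*Proof.* Removing $i$ and $j$ splits $C$ into induced paths $P_1$ and $P_2$. Let $W_\alpha$ be the weight of $P_\alpha$, with the loads of the sets that hang from it, multiplied by the entries of $-\Omega$ on the two edges that join $P_\alpha$ to $i$ and $j$. By P1, P2 and (3.2), statement (3.5) is equivalent to
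$$W_1+W_2=0.\tag{3.6}$$
The product $W_1W_2$ has the sign of $C$. So (3.5) is impossible if $C$ is positive.

Let $C$ be negative. Number its nodes $v_0,\dots,v_{n-1}$ so that the $u_m$ are among $v_1,\dots,v_l$. Take $i=v_0$ and $j=v_q$ with $l<q\le n-2$, and let $P_1$ be the path that contains $v_1$. Put $\Phi(q)=\log|W_1/W_2|$, with the dials at their bases.

Lengthening an arc by one edge multiplies $|W_\alpha|$ by the modulus of an edge entry and divides it by a pivot in $[1/M,M]$. Hence
$$|\Phi(q+1)-\Phi(q)|\le\varepsilon:=2\log(M^2/\delta).$$
By the same observation, $|W_\alpha|$ is bounded below for arcs of bounded length. By (3.3), it tends to zero for long arcs. So $\Phi(l+1)>0>\Phi(n-2)$ if $n_0$ is large, and some $q$ satisfies $-\varepsilon\le\Phi(q)\le0$. Lemma 3.2(a), applied to $P_1$, now gives sets $T_m$ with $|W_1|=|W_2|$. The signs are opposite, so (3.6) holds. ∎

## 4. Faithfulness in lattice chain graphs

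This section proves our two theorems on faithfulness. The first lemmas turn an arbitrary negative cycle into one to which Lemma 3.4 applies.

Let $H$ be a connected translation-invariant UG on $\mathbb Z^d$. Its set of steps $S$ may be infinite. A step $e$ is *leading* if

- there is a linear functional $\ell$, called the level, with $\ell(e)=1$ and $|\ell|\le1$ on $S$, and
- $e$ is not the midpoint of two other steps.

Fix a leading step, and let $S^*$ be the set of $s\in S$ such that $s+me\notin S\cup\{0\}$ for all $m\ge1$. Note that $e\in S^*$. A *strand* is a route whose sequence of steps is a concatenation of blocks $(e)$ and $(e,e,s,e,e)$ with $s\in S^*$.

**Lemma 4.1.** *Every strand is an induced path, and $S=S^*\cup-S^*$. If signs are assigned to the edges of $H$ so that some cycle is negative, then for some $n$ there are two strands from $-ne$ to $ne$ with opposite signs.*

*Proof.* Consider two or more consecutive steps of a strand. If at most one differs from $e$, their sum is outside $S\cup\{0\}$ by the definition of $S^*$. If $r\ge2$ of them differ from $e$, their sum has level at least $4(r-1)-r\ge2$. So strands are induced paths.

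Suppose that $s\in S$ and that $s+me$ and $-s+m'e$ are both in $S\cup\{0\}$, with $m,m'\ge1$. Their levels add up to $m+m'$, so $m=m'=1$ and both have level one. They are then two distinct steps with midpoint $e$, which is impossible. So $s$ or $-s$ is in $S^*$.

Every step $s$ is congruent modulo $\mathbb Ze$ to an element of $S^*$: take $s+me$ with $m$ the largest integer for which this lies in $S\cup\{0\}$. Since $S$ generates $\mathbb Z^d$, for every $x$ and all large $n$ some strand has displacement $x+ne$.

Let $C$ be a negative cycle and let $n$ be large. For each $x\in C$, choose a strand $P_x$ from $-ne$ to $x$ that ends with two blocks $(e)$, and a strand $Q_x$ from $x$ to $ne$ that begins with two such blocks. The ends $x,y$ of any edge of $C$ can be named so that $y-x\in S^*$. Then $P_x$ followed by $Q_x$ is a strand. So is $P_x$ followed by the edge and by $Q_y$. If all strands from $-ne$ to $ne$ had the same sign, the sign of the edge would be the product of the signs of $Q_x$ and $Q_y$. Multiplying around $C$ would make $C$ positive. ∎

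Given steps $e_1,e_2,e_3$, the *$N$-wall* is the union of the paths
$$Nx,\ Nx+e_\alpha,\ \dots,\ Nx+Ne_\alpha,\qquad x\in\mathbb Z(e_1-e_2)+\mathbb Z(e_1-e_3),\quad\alpha=1,2,3.$$
We call such a path a *segment* of direction $e_\alpha$.

**Lemma 4.2.** *For every lattice $H$ there are steps $e_1,e_2,e_3$ and a linear map $\pi:\mathbb R^d\to\mathbb R^2$ such that*

1. *$\pi(S)\subseteq[-1,1]^2$, $\pi(e_1)=(1,0)$, $\pi(e_2)=(0,1)$, and $\pi(e_3)$ is $(-1,0)$ or $(-1,-1)$,*
2. *$e_1$ is leading, and*
3. *for all large $N$, the $N$-wall is an induced subgraph of $H$ and a subdivision of the hexagonal tiling.*

*Proof.* Take a surjective $\pi$ that is injective on $S$, and let $B$ be the convex hull of $\pi(S)$. The maximum of $|\det|$ on $B\times B$ is attained at two vertices $\pi(e_1),\pi(e_2)$ of $B$. Use them as a basis. By maximality, $B\subseteq[-1,1]^2$, and $B$ does not contain both $(1,1)$ and $(1,-1)$. Replacing $e_2$ by $-e_2$ if necessary, assume $(1,-1)\notin B$.

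If $(1,1)\notin B$, let $e_3=-e_1$. Otherwise $(-1,-1)$ is a vertex of $B$, and we let $e_3$ be the step mapped to it. This gives statement 1. Since $\pi(e_1)$ is a vertex, some linear functional has its unique maximum over $S$ at $e_1$. This gives statement 2.

In both cases, $\pi(me_\alpha)\notin B$ for $m\ge2$, and $\pi(me_\alpha-m'e_\beta)\notin B$ for $\alpha\ne\beta$ and $m,m'\ge1$. So $H$ has no additional edge within a segment or between two segments with a common end. Under $\pi$, the segments draw the brick wall in the first case and an affine image of the regular hexagonal tiling in the second, scaled by $N$. Segments without a common end are therefore at distance at least a constant times $N$, and they are non-adjacent for large $N$. ∎

For lattices we always take $e=e_1$. We call the first coordinate of $\pi$ the *abscissa*, and "left" refers to smaller abscissa. The segments of directions $e_1,e_2$ form disjoint two-way infinite paths, the *rows*. We number them so that a segment traversed with steps $e_3$ leads from a row to the previous one. The segments of directions $e_2,e_3$ form the *columns*.

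**Lemma 4.3.** *Let $H$ be a lattice, fix $M$ and $\delta$, and let $Q,Q'$ be strands from $-ne$ to $ne$. Then there are two induced cycles that differ only in that one contains $Q$ where the other contains $Q'$. Each has combs hanging from it so that the hypotheses of Lemma 3.4 hold for every uniform distribution with concentration graph $H$ and constants $M,\delta$.*

*Proof.* Take $N\ge4$ even, and translate the wall so that the origin is the middle node of a segment of direction $e$. Replace the part from $-ne$ to $ne$ by $Q$ or $Q'$. The modified segment is a strand, and the new part is far from all other segments when $N$ is large. So we can fix $N$ such that both modified walls are induced. Lemmas 3.3 and 3.4 then determine $c$ and $k$.

Two neighboring columns and the rows $0$ and $r>k$ enclose a cycle, the boundary of a chain of $r$ hexagons. By periodicity, we may place it so that its segment of direction $e$ in row $r$ is the modified one.

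Each of the rows $1,\dots,k$ continues to the left of the cycle as a one-way infinite path. At each branch node of such a path after the first, add the first node of the unused segment. This produces $k$ combs with spacing $N$, and they hang from the cycle because $N\ge4$. Let $u_0$ be the node where row $0$ leaves the cycle to the right. This node and the roots of the combs lie among $l$ consecutive nodes, where $l$ does not depend on $r$. It remains to take $r$ large. ∎

We call the cycles just constructed *test cycles*. The next lemma shows that the independences found on them are not separations.

**Lemma 4.4.** *Let $G$ be a CG, and let $D$ be such that $(G^m)_D$ has exactly one cycle $C$. If $i,j\in C$ are distinct and not adjacent in $G^m$, then $i\not\perp_Gj\mid V\setminus D$.*

*Proof.* Let $W=An(\{i,j\}\cup(V\setminus D))$, which is a union of components. Call the remaining components outer. They lie in $D\setminus\{i,j\}$. A component with a parent in an outer component is itself outer.

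No outer component $B$ has two parents $x,y\in C$. Otherwise the moral edge $x-y$ and a path through $B$ would form a cycle in $(G^m)_D$. This cycle would be $C$, which forces $\{x,y\}=\{i,j\}$, although $i$ and $j$ are not adjacent.

Suppose that some outer component meets $C$. Among the finitely many that do, choose $B$ with no descending route to another one. A maximal arc of $C$ inside $B$ has two distinct neighbors $x,y\in C\setminus B$. Consider the edge of $C$ between $x$ and an end $b$ of the arc. It is not an undirected edge of $G$, because $x\notin B$. It is not $b\to x$, by the choice of $B$. It does not come from a component with parents $b$ and $x$, by the previous paragraph. So $x$ is a parent of $B$. The same holds for $y$, which is a contradiction.

Hence $C\subseteq W$, and its moral edges come from components in $W$. So $C$ is a cycle of $(G_W)^m$ that avoids $V\setminus D$. ∎

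**Theorem 4.1.** *Let $p$ be a uniform Gaussian distribution, not necessarily stationary, whose concentration graph $H$ is a lattice. The following statements are equivalent:*

1. *$p$ is faithful to some CG.*
2. *$p$ is faithful to $H$.*
3. *$p$ is balanced.*

*Proof.* Statement 3 implies statement 2 by Lemma 2.1, and statement 2 implies statement 1.

Let $p$ be faithful to $G$, so that $G^m=H$, and suppose that $p$ is not balanced. Lemma 4.1 gives two strands with opposite signs, so one of the test cycles of Lemma 4.3 is negative. Lemma 3.4 with $U_0=\emptyset$ gives an independence (3.5). Combs contain no cycles, so by Lemma 4.4 this independence is not a separation in $G$. This contradicts faithfulness. ∎

For example, if the edges receive independent fair signs, then almost surely $p$ is faithful to no CG. This holds even on the nearest-neighbor lattice and however weak the interactions are.

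**Remark 4.1.** The bound $\delta$ cannot be dropped. Enumerate the edges, take a unit diagonal, and draw the $n$-th entry uniformly from $(0,\varepsilon_n)$ or $(-\varepsilon_n,0)$, with any prescribed sign. By Peña (2010, Theorem 4.2) and scale invariance, the distribution with only the first $n$ edges is almost surely faithful to the graph that they form. Its non-zero conditional covariances have a least modulus $\mu_n>0$. Choose the $\varepsilon_n$ successively so small that the later edges change every conditional covariance by less than $\mu_n$. The limit is faithful to $H$, whatever the signs.

The second theorem requires two more lemmas.

**Lemma 4.5.** *Let $G$ be a lattice CG with a directed edge. If $p$ is regular, Markovian with respect to $G$, and has concentration graph $G^m$, then $p$ is not balanced.*

*Proof.* Some $u,v$ are adjacent in $G^m$ but not in $G$. If $G$ has undirected edges too, this is because its components have infinitely many parents. If it has none, $G^m$ is a lattice and has an induced cycle of length at least four by Lemma 4.2. If all its edges were in $G$, two consecutive ones would point to the same node, and moralization would add a chord.

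No component in $An(\{u,v\})$ has both $u$ and $v$ as parents, since $G$ is a CG. So $u$ and $v$ are separated by $An(\{u,v\})\setminus\{u,v\}$, and they are independent given that set. Thus $p$ is not faithful to $G^m$, and Lemma 2.1 applies. ∎

When $G$ has both kinds of edges, $G^m$ has infinite degree and Theorem 4.1 does not apply. We use the following notation in this case. Let $S_0$ be the set of $s$ with $0-s$ in $G$, and $S_1$ the set of $s$ with $0\to s$. Let $L$ be the group generated by $S_0$. Its cosets are the components of $G$. The steps of $G^m$ are
$$S=\big(S_1\cup-S_1\cup(S_1-S_1+L)\big)\setminus\{0\},$$
and they include $L\setminus\{0\}$.

No non-trivial non-negative combination of $S_1$ lies in the linear span of $L$. Otherwise a rational one would, and an integer multiple of it would close a descending route with a directed edge. By the separating hyperplane theorem, some linear functional $\ell$ vanishes on $L$ and is positive on $S_1$. Scale it so that its maximum on $S_1$ is $1$. Then
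$$|\ell|\le1\text{ on }S,\text{ with equality for only finitely many steps.}\tag{4.1}$$
Let $e$ be a vertex of the convex hull of the steps of level $1$. It is a leading step of $G^m$.

**Lemma 4.6.** *Let $G$ be a lattice CG with both kinds of edges, and let $p$ be stationary, regular and faithful to $G$. Then for some $c$ there is a $c$-dial $U\subseteq L$ at $0$ with empty base, such that $L\setminus U$ is infinite and no node of $U$ is adjacent to $e$ or $-e$ in $G^m$.*

*Proof.* We proceed in three steps. Note that $\omega$ has no zero on $L$, because the concentration graph is $G^m$.

**Step 1.** We show that $\omega$ satisfies a linear recurrence. The set $V_0=\{\ell\le0\}$ contains all its ancestors and no child of $0$. Let $f$ be row $0$ of the precision matrix of $X_{V_0}$, extended by zero. By the Markov property, $f$ is supported on $\{0\}\cup S_0\cup-S_1$. Let $a$ equal $f$ on level $0$ and vanish elsewhere. Its support is a finite subset of $L$ that contains $0$.

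Put $Y_x=\sum_vf(v)X_{x+v}$. For $v\in V_0$, the covariance of $Y_0$ and $X_v$ is $1$ if $v=0$ and $0$ otherwise. Hence $\operatorname{Cov}(Y_0,Y_x)=a(-x)$ whenever $\ell(x)\le0$. The covariance function of $Y$ is even, so $a$ is even and equals it everywhere. In terms of Fourier transforms, $\hat a=|\hat f|^2/\hat\omega$. So $\hat a\hat\omega$ is a trigonometric polynomial, that is,
$$\sum_sa(s)\,\omega(x+s)=0\quad\text{for all }x\text{ outside a finite set }E.\tag{4.2}$$
Since $\omega$ has infinite support, the support of $a$ has more than one point.

**Step 2.** We show that the influence of $0$ cannot die out abruptly. Take a linear functional $\zeta$ whose values at distinct points of the support of $a$ differ by at least $1$, and let $s_0$ minimize it there. Take $R>0$ larger than the values of $\zeta$ on $E$ and on the finitely many nodes of $L$ adjacent to $\pm e$. Put $U=\{x\in L:\zeta(x)\ge R\}$.

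For finite $T\subseteq U$, let $\varphi_T(x)=(\Omega/T)_{0,x}$. Say that $x\in L$ is *ahead* of $T$ if $\zeta(x)\ge R+\max_{T\cup0}\zeta$. The function $\varphi_T$ is a linear combination of the functions $\omega(\cdot-y)$ with $y\in T\cup0$. So (4.2) gives $\sum_sa(s)\varphi_T(x+s-s_0)=0$ for $x$ ahead of $T$. Hence there is a constant $0<\kappa\le1$, depending only on $a$, such that each $x$ ahead of $T$ has a successor $x'\in L$ with
$$\zeta(x')\ge\zeta(x)+1,\qquad|\varphi_T(x')|\ge\kappa|\varphi_T(x)|.\tag{4.3}$$
Let $g(T)$ be the maximum of $\varphi_T^2$ over the nodes ahead of $T$, and let $g=0$ on infinite sets. Then $g(\emptyset)>0$.

**Step 3.** We verify (3.4). Fix $h\in U$, and put $\rho_1=\omega(h)/\omega(0)$ and $\rho_2=\omega(2h)/\omega(0)$. Then $0<|\rho_1|<1$. The nodes $0$ and $2h$ are not separated by $V\setminus\{0,h,2h\}$, so faithfulness gives $\rho_2\ne\rho_1^2$. Fix $\beta>0$ with
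$$4\beta\le\min(|\rho_1|,\ 1-|\rho_1|,\ |\rho_2-\rho_1^2|).$$

For $v$ ahead of $T$, let $r_1,r_2,r_3$ be the values of $(\Omega/T)_{x,y}/(\Omega/T)_{x,x}$ at the pairs $(v,v+h)$, $(v,v+2h)$ and $(v+h,v+2h)$. If $\zeta(x)$ and $\zeta(y)$ exceed $\max_{T\cup0}\zeta$ by at least $n$, then
$$|(\Omega/T)_{x,y}-\omega(y-x)|\le M\sum_{\zeta(z)\ge n}\omega(z)^2,$$
which tends to zero with $n$. So there is an integer $n_1\ge1$, independent of $T$, such that $\zeta(v)\ge n_1+\max_{T\cup0}\zeta$ implies
$$|r_1-\rho_1|\le\beta,\qquad|r_3|\le1,\qquad|r_2-r_1r_3|\ge3\beta.$$

Let $0<t\le g(T)$. Start at a node ahead of $T$ where $\varphi_T^2\ge t$. Apply (4.3) $n_1$ times, and then continue for as long as $\varphi_T^2>t/M$. The process stops because $\varphi_T\in\ell^2$. The final node $v$ satisfies
$$\kappa^{2n_1}t/M\le\varphi_T(v)^2\le t/M.$$
Write $\varphi_T(v+h)=\alpha_1\varphi_T(v)$ and $\varphi_T(v+2h)=\alpha_2\varphi_T(v)$. By (2.1), the numbers
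$$\varphi_{T\cup v}(v+h),\qquad\varphi_{T\cup v}(v+2h),\qquad\varphi_{T\cup(v+h)}(v+2h)$$
equal $\varphi_T(v)$ times, respectively,
$$E_1=\alpha_1-r_1,\qquad E_2=\alpha_2-r_2,\qquad E_3=\alpha_2-\alpha_1r_3.$$

If $|E_1|\ge\beta$ or $|E_2|\ge\beta$, take $T'=T\cup v$. Otherwise $\beta\le|\alpha_1|\le1$, and the identity $E_3-E_2+r_3E_1=r_2-r_1r_3$ gives $|E_3|\ge\beta$. In that case take $T'=T\cup(v+h)$.

In both cases $g(T')\ge\beta^2\varphi_T(v)^2$. By (3.1), the load grows by an amount between $\beta^2\varphi_T(v)^2/M$ and $t$. So $U$ is a $c$-dial for $c=\min(g(\emptyset),\beta^2\kappa^{2n_1}/M^2)$. ∎

**Theorem 4.2.** *Let $G$ be a lattice CG and $p$ a stationary regular Gaussian distribution. Then $p$ is faithful to $G$ iff $G$ is undirected, $G$ is the concentration graph of $p$, and $p$ is balanced.*

*Proof.* Sufficiency is Lemma 2.1. Let $p$ be faithful to $G$, so that its concentration graph is $G^m$. If $G$ has only one kind of edge, then $G^m$ is a lattice and $p$ is uniform by stationarity. So $p$ is balanced by Theorem 4.1, and $G$ is undirected by Lemma 4.5.

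It remains to reach a contradiction when $G$ has both kinds of edges. Adjacency refers to $G^m$. By Lemmas 4.5 and 4.1 and stationarity, there are strands $Q_1,Q_2$ from $0$ to a common end with opposite signs. Let $U$ be the dial of Lemma 4.6. By (4.1) and the choice of $U$, the translates $2me+U$ hang from any straight path with steps $e$ that contains the nodes $2me$.

**Step 1.** We build a continuous control. Apply Lemma 3.2(b) to the path $0,e,\dots,2ke$ with dials at $2e,4e,\dots,2ke$. We obtain a family of sets, which we call tails, whose loads at $0$ cover an interval $[y_-,y_+]$ with $y_-<y_+$. Every node of a tail other than $e$ has level at least $2$. Let $y_0$ be the midpoint of the interval.

**Step 2.** We make the weights of the two strands nearly cancel. Let $P_\alpha$ start at $0$, take $2k'+2$ steps $e$, and then follow the steps of $Q_\alpha$. Both strands end at the same node $z$. Their other nodes, apart from $0$, have levels in $[1,\ell(z)-1]$. A tail translated by $z$ therefore hangs from $P_1$ at $z$. Let $\gamma_1(y)$ be the weight of $P_1$ with load $y$ at $z$, and let $\gamma_2$ be the weight of $P_2$.

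Eliminate the common initial part in the determinants of (3.2). What remains of the ratio $\gamma_1(y_0)/\gamma_2$ involves the edges of $Q_1,Q_2$ and two matrices of fixed size with spectrum in $[1/M,M]$. So $\big|\log|\gamma_1(y_0)/\gamma_2|\big|$ has a bound that does not depend on $k'$.

Choose $k'$ by Lemma 3.2(a), and use the dials at $2e,\dots,2k'e$ on the strand whose weight has the smaller modulus. With these loads included in the weights, we achieve $|\gamma_1(y_0)|=|\gamma_2|$. By (3.3),
$$|\gamma_1(y_-)|<|\gamma_2|<|\gamma_1(y_+)|.$$
By P3, these strict inequalities persist if the chosen subsets of the dials are replaced by large finite subsets. Let $D_\alpha$ be the finite set formed by $P_\alpha$ and the subsets, if any, chosen for it. Then $\gamma_1(y)+\gamma_2$ has opposite signs at $y_-$ and $y_+$.

**Step 3.** We join the strands. Take $h\in L$ of large norm, and put
$$D=D_1\cup(D_2+2h),\qquad i=z+h,\qquad j=h.$$
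By (4.1), for large $h$ the following hold:

- The neighbors of $j$ in $D$ are $0$ and $2h$.
- The neighbors of $i$ in $D$ are $z$ and $z+2h$, and $i$ is not adjacent to $j$.
- Every tail translated by $z$ hangs from $D\cup\{i,j\}$ at $z$.

The four edges at $i$ and $j$ all have entry $\omega(h)$. So, for a translated tail $T$ with load $y$,
$$(\Omega/(D\cup T))_{i,j}=-\omega(h)^2\,\Gamma_h(y),\qquad\Gamma_h(y)=\sum_{u\in\{0,2h\}}\ \sum_{v\in\{z,z+2h\}}(\Omega_D(y)^{-1})_{u,v}.$$

As $|h|\to\infty$, the entries of $\Omega$ between $D_1$ and $D_2+2h$ tend to zero. Hence $\Gamma_h(y)\to\gamma_1(y)+\gamma_2$. For large $h$, the continuous function $\Gamma_h$ therefore vanishes at some $y\in[y_-,y_+]$. This $y$ is the load of a translated tail $T$, and so $i\perp_pj\mid Z$ with $Z=V\setminus(D\cup T\cup\{i,j\})$.

The set $Z$ meets every coset of $L$, because $L\setminus U$ is infinite. Thus $An(Z)=V$. The path that goes from $j$ through $P_1$ to $i$ lies in $G^m$ and avoids $Z$, so $i\not\perp_Gj\mid Z$. This contradicts faithfulness. ∎

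We can now say what becomes of the measure-theoretic theorem for finite CGs. If a lattice CG has a directed edge, no stationary regular Gaussian distribution is faithful to it. The next corollary covers the other case.

**Corollary 4.1.** *Let $G$ be a lattice with steps $\pm s_1,\dots,\pm s_m$. Parameterize the stationary regular distributions that are Markovian with respect to $G$ by $(\omega(0),\omega(s_1),\dots,\omega(s_m))$. The faithful ones are those for which $(\omega(s_1),\dots,\omega(s_m))$ lies in one of $2^d$ specified open orthants, out of $2^m$. Hence the unfaithful ones have zero Lebesgue measure in $\mathbb R^{m+1}$ iff $m=d$, that is, iff $G$ is the nearest-neighbor lattice in some basis.*

*Proof.* By Theorem 4.2, faithfulness means that $-\omega(s_k)$ has the sign $\chi(s_k)$ for all $k$ and some character $\chi$. There are $2^d$ characters, and the steps distinguish them because they generate $\mathbb Z^d$. The parameter space contains the set $\omega(0)>2\sum_k|\omega(s_k)|$, which has positive measure over every orthant. ∎

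## 5. Equivalence in lattice models

On a finite CG, almost all Gaussian distributions that factorize have the same independences. We now determine when two stationary Markov fields on a lattice do. Say that $p$ and $q$ are *equal up to scale and sign* if $q$ is the law of $(b\chi(v)X_v)$, where $X$ has law $p$, $b>0$ and $\chi$ is a character.

**Theorem 5.1.** *Let $p$ and $q$ be stationary regular Gaussian distributions whose concentration graphs are lattices. They have the same conditional independences iff*

1. *both are balanced and they have the same concentration graph, or*
2. *they are equal up to scale and sign.*

*Proof.* Each condition is sufficient, the first by Lemma 2.1. Assume that the independences agree. Then $p$ and $q$ have the same concentration graph $H$. We mark the quantities that belong to $q$ with a prime. Rescale so that $\omega(0)=\omega'(0)=1$, and take constants $M,\delta$ that serve both distributions.

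**Step 1.** We match the signs. Give each edge the product of its signs under $p$ and $q$. If some cycle were negative for this product, Lemmas 4.1 and 4.3 would give a test cycle that is negative for exactly one of $p$ and $q$. This contradicts Lemma 3.4. So the product is given by a character, and we may assume that all edges have the same sign under $p$ and $q$.

If $p$ is balanced, condition 1 holds. Otherwise, fix a negative test cycle $C$. It suffices to prove that $\omega(s)^2=\omega'(s)^2$ for every step $s$.

**Step 2.** We show that $C$ compares loads. Let $A_1$ and $A_2$ be two sets, each of which can serve as $U_0$ in Lemma 3.4. We claim that
$$\tau_{u_0}(A_1)=\tau_{u_0}(A_2)\iff\tau'_{u_0}(A_1)=\tau'_{u_0}(A_2).\tag{5.1}$$
Assume the left side. Choose $i,j,T_1,\dots,T_k$ so that (3.5) holds for $p$ with $U_0=A_1$. Equation (3.6) depends on $U_0$ only through its load, so (3.5) also holds with $U_0=A_2$. Both statements then hold for $q$. By (3.3), the modulus of the term of (3.6) that involves $u_0$ is strictly increasing in the load at $u_0$. The right side follows. The converse is symmetric.

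**Step 3.** We attach a branching tree at $u_0$. Translate the wall of Lemma 4.3 so that the origin is a node of row $0$ from which segments leave with steps $e_1,e_2,e_3$. Take it so far to the right that $C$ and its combs have negative abscissa. Let $P$ be the part of row $0$ from $u_0$ to the origin.

From the origin, follow the column through the rows $-1,\dots,-k'$. Turn the parts of these rows to the left of the column into combs, as in Lemma 4.3. For large $k'$, Lemmas 3.2(b) and 3.3 give a family $\mathcal T$ of subsets of this tree, not containing the origin, whose loads at the origin under $p$ form an open interval $I$. All nodes used so far have abscissa at most $0$.

Let $Q$ be a strand from the origin to a node $o$, of one of two forms:

- $n\ge N$ steps $e$, or
- $N$ steps $e$, one step $s\in S^*$, and $N$ steps $e$.

For $T_1,T_2\in\mathcal T$, put
$$A=(P\setminus u_0)\cup Q\cup(o-T_1)\cup T_2.$$
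No unintended edges arise. The first $N$ steps of $Q$ lie in the wall. The last $N$ steps and $o-T_1$ lie in the image of the wall under the automorphism $x\mapsto o-x$. The strand $Q$ is induced. In all remaining pairs of nodes, the abscissas differ by at least $N-1>1$. So $A$ can serve as $U_0$.

Define the Möbius map $f_s(y)=\omega(s)^2/(1-y)$. By (2.1), a node with load $y$ passes the load $f_s(y)$ to its predecessor in a tree when they are joined by a step $s$. If $Q$ has steps $s_1,\dots,s_n$, put $m_Q=f_{s_1}\circ\dots\circ f_{s_n}$. Let $y_1,y_2$ be the loads of $T_1,T_2$ at the origin. Since $\omega$ is even, $o-T_1$ has load $y_1$ at $o$. So the load of $A$ at $u_0$ is an injective function of $m_Q(y_1)+y_2$, and likewise for $q$. By (5.1), the numbers
$$m_Q(y_1)+y_2\qquad\text{and}\qquad m'_Q(y_1')+y_2'\tag{5.2}$$
determine each other as $T_1$ and $T_2$ vary.

**Step 4.** We solve the resulting functional equation. Holding $T_1$ fixed in (5.2) shows that $y'=\psi(y)$ on $\mathcal T$ for a bounded injective function $\psi$ on $I$. This function does not depend on $Q$.

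Put $\psi_Q=m_Q'\circ\psi\circ m_Q^{-1}$ on the interval $m_Q(I)$. Then $\psi_Q(x)+\psi(y)$ depends only on $x+y$. For small $t$ we get
$$\psi_Q(x+t)-\psi_Q(x)=\psi(y+t)-\psi(y).$$
Both sides are therefore a function of $t$ alone. This function is additive and bounded near zero, hence linear. So $\psi$ and $\psi_Q$ are affine and non-constant, and we extend them as such to the projective line. The identity $\psi_Q\circ m_Q=m_Q'\circ\psi$ then holds between Möbius maps. Hence $\psi$ sends the pole of $m_Q$ to the pole of $m_Q'$.

We have $f_s^{-1}(t)=1-\omega(s)^2/t$. The pole of the $n$-th iterate of $f_e$ is $a_n$, where $a_1=1$ and $a_{n+1}=f_e^{-1}(a_n)$. These numbers are the pivots of the precision matrix on a straight path, so they are positive. By induction they are strictly decreasing.

The strands of the first form give $\psi(a_n)=a_n'$ for all $n\ge N$. So the Möbius maps $\psi\circ f_e^{-1}$ and $(f_e')^{-1}\circ\psi$ agree at infinitely many points, and they are equal. Comparing their poles gives $\psi(0)=0$. Comparing their values at infinity gives $\psi(1)=1$. Thus $\psi$ is the identity and $f_e=f_e'$.

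Finally, the strands of the second form give $f_s^{-1}(a_N)=(f_s')^{-1}(a_N)$, that is, $\omega(s)^2=\omega'(s)^2$ for all $s\in S^*$. By Lemma 4.1 this covers every step, so condition 2 holds. ∎

Together with Lemma 4.5, the theorem gives the following statement for autoregressions.

**Corollary 5.1.** *Let $G$ be a lattice CG with directed edges only. Consider the stationary regular Gaussian distributions that are Markovian with respect to $G$ and have concentration graph $G^m$. Two of them have the same conditional independences iff they are equal up to scale and sign.*

In (1.1) with unit noise variance, the non-zero off-diagonal entries of the precision matrix are $-\alpha$, $-\beta$ and $\alpha\beta$. Their ratios determine $|\alpha|$ and $|\beta|$, as claimed in the introduction.

## 6. Conclusions

We have characterized the stationary regular Gaussian distributions that are faithful to a lattice chain graph. The characterization relates to earlier work in two ways:

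- It shows that the theorem of Peña (2010) extends to stationary distributions on exactly one lattice CG up to a change of basis, the undirected nearest-neighbor lattice. Once there is a directed edge, even the existence of a faithful stationary regular Gaussian distribution fails.
- It reverses the implication of Slawski and Hein (2015) and Fallat et al. (2017). For uniform Gaussian distributions on lattices, total positivity up to sign is necessary for faithfulness as well as sufficient.

For stationary Gaussian Markov fields on a lattice, there are two further consequences:

- Faithfulness depends only on the signs of the parameters, and it can be decided by solving a linear system modulo two.
- The independences of an unfaithful field determine it up to scale and sign, so no graph on its own can describe them.

Some cases are not covered. Theorem 4.2 is false for $d=1$, where a first-order autoregression is faithful to a directed path, and we give no characterization in that dimension. We do not treat graphs with several variables per site. For chain graphs with both kinds of edges, our proof uses stationarity, and we have not proved an analogue of Theorem 5.1.
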